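# Walks with jumps on a clock: sharp thresholds and dense resonances in the hyperbolic plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeBlois, Einstein and Victor encode a spike train as a "walk with jumps" in $\mathbb H^2$. For right-angled jumps, they show that the trains whose spikes fall on the ticks of a slow enough clock trace out an embedded binary tree. We determine how fast the clock can run. For right-angled jumps we find exactly when the tree embeds. For every jump angle in $(0,\pi)$ we find the least tick length beyond which equally long trains always have distinct endpoints. Below it lies a countable dense set of tick lengths at which some asymmetric train shares its endpoint and endvector with its time reversal. More generally, consider tuples in $\mathrm{SL}_2(\mathbb R)$ with positive entries that freely generate a semigroup after every small perturbation. We prove that the ping-pong tuples are open and dense among them, and we characterize the pairs by a trace inequality.

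## 1. Introduction

This paper determines the limits of the binary tree encoding in [5], where DeBlois, Einstein and Victor model the activity of a neuron by a *walk with jumps*. A point leaves $o\in\mathbb H^2$ in the direction $\mathbf v$ and moves along a geodesic at speed $s$. At each spike it jumps a distance $\ell$ at an angle $\theta$ to its direction of travel, carrying that direction along by parallel transport. Its final position and direction are the *endpoint* and the *endvector*.

**Definition 1.1.** Fix initial data $(o,\mathbf v,s,\theta,\ell)$ and a **tick length** $m>0$. The **clocked walk** of a binary word $w=w_1\cdots w_n$ has duration $nm$ and jumps at the times $(i-1)m$ for which $w_i=1$. We write $p_w$ for its endpoint, and $\bar w=w_n\cdots w_1$ for the **reversal** of $w$. The least distance between the endpoints of two distinct words of length $n$ is denoted $\sigma_n(m)$. We call $m$ **resonant** if $\sigma_n(m)=0$ for some $n$.

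For $\theta=\pi/2$ and large enough $m$, the paths of the clocked walks form an embedded binary tree [5, Corollary 5.5], so $m$ is not resonant. The hypothesis of that result forces $\cosh(sm)\ge(1+\sqrt5)/2$, hence $sm>1.06$, whatever the jump length. Our main result locates the true threshold and describes what happens below it.

**Theorem 1.2.** *Fix initial data with $\theta\in(0,\pi)$, and let*
$$m_*=\frac1s\log\left(1+\frac1{\cosh\ell+\cos\theta\sinh\ell}\right).$$

1. *No $m\ge m_*$ is resonant. If $m>m_*$ then $\inf_n\sigma_n(m)>0$.*
2. *For every $m<m_*$, $\sigma_n(m)$ tends to $0$ at least exponentially fast.*
3. *For each compact interval $K\subset(0,m_*)$ there is $c>0$ with the following property. For all large $n$, every subinterval of $K$ of length $e^{-cn}$ contains a tick length at which some word $w\ne\bar w$ of length $n$ has the same endpoint and endvector as $\bar w$.*
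4. *The function $\sigma_n$ has at most $n4^n$ zeros.*

So the resonant tick lengths form a countable dense subset of $(0,m_*)$. By (4), the scale $e^{-cn}$ in (3) is optimal apart from the value of $c$. The two walks in (3) also have the same duration and number of jumps.

Part (1) is a ping-pong argument. The main content is (3). Equality of two isometries is ordinarily three conditions, and we have only the parameter $m$ to vary. In Section 2 we use the fact that for a word and its reversal the three conditions reduce to one, and we solve that equation in any prescribed interval. Section 3 deduces the theorem.

Section 4 turns from endpoints to paths and gives the exact form of [5, Corollary 5.5].

**Theorem 1.3.** *For $\theta=\pi/2$, the map from the infinite rooted binary tree to $\mathbb H^2$ defined by the clocked walks is injective if and only if*
$$\cosh\ell\,(1+\cosh\ell)\sinh^2(sm)>\cosh(sm).\tag{1}$$
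*The threshold defined by (1) is strictly larger than $m_*$.*

For right-angled jumps both thresholds satisfy $sm<0.74$, and both are asymptotic to $2e^{-\ell}/s$ as $\ell\to\infty$. Between them the paths meet, but the endpoints of equally long words stay uniformly apart.

One might hope to avoid resonances by using other isometries or several kinds of jump, variations suggested in [5, Remark 2.2 and Section 6.2]. Section 5 addresses this within $\mathbb H^2$.

**Definition 1.4.** Let $(A_j)$ be a $k$-tuple in $\mathrm{SL}_2(\mathbb R)$, $k\ge2$, and write $A_w=A_{w_1}\cdots A_{w_n}$. The tuple is **free** if distinct words give distinct isometries, and **stably free** if all nearby tuples are free. It is **positive** if all its entries are positive.

A positive tuple has a limit set, the unique nonempty compact $\Lambda\subset(0,\infty)$ with $\Lambda=\bigcup_jA_j(\Lambda)$. The tuple is **separated** if this union is disjoint. It is a **ping-pong tuple** if either $(A_j)$ or the transposed tuple $(A_j^T)$ is separated.

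Ping-pong tuples are stably free. The following is a converse.

**Theorem 1.5.**

1. *A positive pair $(A,B)$ with spectral radii $\lambda,\mu$ is stably free if and only if it is a ping-pong pair. This holds if and only if $AB\ne BA$ and $\operatorname{tr}(AB^{-1})<\lambda\mu$.*
2. *For each $k\ge2$, every nonempty open set of positive $k$-tuples contains either a ping-pong tuple or a tuple with a relation $A_w=A_{w'}$, where $w'\neq w$ is a rearrangement of $w$. In particular, the ping-pong tuples are open and dense among the stably free positive tuples.*

Section 6 collects some questions that remain.

### 1.1. Biological interpretation

The tick length is the precision with which spike times are recorded. Above $m_*$, a readout of fixed accuracy recovers every train of known duration, however long. Below $m_*$, an arbitrarily small change in the clock makes some pair of trains indistinguishable. Avoiding the countably many resonances does not help a readout of fixed accuracy, by Theorem 1.2(2). For short right-angled jumps, four spikes already suffice for a resonance (Example 3.3).

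### 1.2. Comparison with earlier work

The coincidences of [5, Corollary 2.20 and Proposition 3.5] use jump times chosen freely in a continuum, so they do not apply to clocked walks. We do borrow from [5, Section 3] the ideas of exploiting time reversal and of concatenating two walks in both orders. The symmetry between a two-letter word in $\mathrm{SL}_2$ and its reversal is classical; see [7].

For the similarities $x\mapsto qx$ and $x\mapsto qx+1$, a relation is a single polynomial equation in $q$ with coefficients $0,\pm1$. The roots of such polynomials are known to be dense in $[1/2,1]$; see [2, 4]. Theorem 1.2 is a hyperbolic counterpart, and indeed $e^{-sm_*}\to1/2$ as $\ell\to0$.

For matrix semigroups, Brenner and Charnow [3] found a dense set of non-free parameters on a segment in a family of parabolic pairs. Outside the uniformly hyperbolic locus in $\mathrm{SL}_2(\mathbb R)^k$, density of relations follows from density of elliptic products [1]. Positive tuples have no elliptic products. In fact, Solomyak and Takahashi [10] proved that almost every positive tuple is free, with distinct products of length $n$ at distance at least $c^n$ for some $c>0$. We use their analytic set-up, which adapts Hochman's [6], in the opposite direction, to produce relations.

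Theorem 1.5 is analogous to Sullivan's theorem [11] that structural stability implies hyperbolicity for Kleinian groups. We know of no earlier statement of it.

## 2. Words that agree with their reversals

In this section we find relations in one-parameter families of pairs of matrices. The set-up allows more letters and more parameters, for use in Section 5.

### 2.1. Background and notation

Fix a finite alphabet with at least two letters. Infinite words carry the product topology, and $\alpha|n$ is the prefix of $\alpha$ of length $n$. A pair of words is **split** if their first letters differ. The split pairs of infinite words form a compact space.

**Definition 2.1.** A tuple $(A_j)$ in $\mathrm{SL}_2(\mathbb R)$ is **contracting** if some compact interval $I\subset\mathbb R$ is mapped into its own interior by every $A_j$. An **analytic family** is a contracting tuple that depends real-analytically on a parameter $t$ in a connected open set $\Omega\subset\mathbb R^d$. The interval may depend on $t$.

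Each $A_j$ is then hyperbolic and increasing on $I$. It moves the points of $I$ toward its attracting fixed point $\xi_j\in I$, and its repelling fixed point lies outside $I$. Conversely, hyperbolic matrices form a contracting tuple if some compact interval contains all their attracting fixed points and none of their repelling ones. In particular, positive tuples are contracting.

The next lemma is standard; compare [10, Lemma 2.6].

**Lemma 2.2.** *In an analytic family, the intervals $A_{\alpha|n}(I)$ shrink to a point $\pi_\alpha(t)$ for each infinite word $\alpha$, and $\pi_{w\alpha}=A_w(\pi_\alpha)$. Each compact $K\subset\Omega$ has a complex neighborhood to which all the $\pi_\alpha$ extend holomorphically. On it, for some constants $C$ and $\rho<1$,*
$$|\pi_\alpha-\pi_\beta|\le C\rho^n\quad\text{whenever }\alpha|n=\beta|n.\tag{2}$$

*Proof.* Fix $t_0$, and let $D\subset\mathbb C$ be the open disk with diameter $I$. For complex $t$ near $t_0$, every $A_j(t)$ maps $D$ into a fixed smaller concentric disk. By the Schwarz–Pick lemma, these maps contract the Poincaré metric of $D$ by a uniform factor. Hence for $z\in D$ the holomorphic functions $A_{\alpha|n}(t)(z)$ converge at a uniform exponential rate, to a limit independent of $z$. Finitely many such neighborhoods cover $K$. $\square$

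Put $\Delta_{\alpha\beta}=\pi_\alpha-\pi_\beta$. In agreement with Definition 1.4, we call a contracting tuple separated if $\Delta_{\alpha\beta}\ne0$ for every split pair. By compactness this is an open condition. It makes $\alpha\mapsto\pi_\alpha$ injective, and so it implies freeness. Since transposition reverses products, ping-pong tuples are stably free.

Let $I_\varnothing=[\min_j\xi_j,\max_j\xi_j]$, which every $A_j$ maps into itself. The **shadow** of a finite word $w$ is $I_w=A_w(I_\varnothing)$. It contains every $\pi_{w\alpha}$, and its endpoints have the form $\pi_{wj^\infty}$. Thus $|I_w|\le C\rho^{|w|}$.

For a pair $(A_0,A_1)$, the shadows $I_0$ and $I_1$ contain opposite ends of $I_\varnothing$. If they are disjoint, the pair is separated. We call the pair **overlapping** if $I_0\cap I_1$ has positive length. In that case
$$I_w=I_{w0}\cup I_{w1}\quad\text{for every }w.\tag{3}$$

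### 2.2. Tuning a parameter to produce a relation

We first reduce a matrix equation to a scalar one.

**Lemma 2.3.** *Let $(A_0,A_1)$ be a contracting pair with $\xi_0\ne\xi_1$. If $A_w(\xi_0)=A_{\bar w}(\xi_0)$, then $A_w=A_{\bar w}$.*

*Proof.* Let $E=A_0A_1-A_1A_0$. We claim that $A_w-A_{\bar w}$ is a scalar multiple of $E$ for every $w$. This is clear for the words $\varnothing,0,1,01,10,010,101$. Any other binary word contains a square $uu$ with $|u|\in\{1,2\}$, and $\operatorname{tr}A_u=\operatorname{tr}A_{\bar u}$. Apply the Cayley–Hamilton identity to $A_u^2$ in $A_w$ and to $A_{\bar u}^2$ in $A_{\bar w}$. This writes $A_w-A_{\bar w}$ as a linear combination of the corresponding differences for two shorter words, and the claim follows by induction.

Write $A_w-A_{\bar w}=cE$. Let $e$ be an eigenvector of $A_0$ representing $\xi_0$, with eigenvalue $\lambda$. The vector $Ee=(A_0-\lambda)A_1e$ is nonzero, because $A_1$ does not fix $\xi_0$. It lies in the other eigenline of $A_0$, so it represents a point outside $I$.

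By hypothesis, $cEe=A_we-A_{\bar w}e$ is a multiple of $A_we$, which represents a point of $I$. Therefore $c=0$. $\square$

The next lemma is a form of the higher-order transversality used in [6, 10].

**Lemma 2.4.** *Suppose an analytic family over an open interval $\Omega$ is separated at some parameter, and let $K\subset\Omega$ be a compact interval. There is $N$ such that $\max_J|\Delta_{\alpha\beta}|\ge|J|^N$ for all split pairs and all sufficiently short closed intervals $J\subset K$.*

*Proof.* For a split pair, $\Delta_{\alpha\beta}$ is analytic and not identically zero, so at each point some derivative is nonzero. By (2) and Cauchy's estimates, each derivative is jointly continuous in $(\alpha,\beta,t)$. Compactness gives $r$ and $c>0$ such that $\max_{0\le i\le r}|\Delta^{(i)}_{\alpha\beta}(t)|\ge c$ for all split pairs and all $t\in K$.

Let $J=[t,t+\eta]$ with $\eta\le1$. By Taylor's theorem, $\Delta_{\alpha\beta}(t+\eta y)=P(y)+O(\eta^{r+1})$ uniformly for $y\in[0,1]$. Here $P$ has degree at most $r$ and a coefficient of size at least $c\eta^r/r!$. All norms on such polynomials are equivalent, so $\max_{[0,1]}|P|\ge c'\eta^r$ for a uniform $c'>0$. Take $N=r+1$. $\square$

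To obtain a relation, we find two shadows that exchange their order as $t$ varies. Their words will form the two ends of $w$.

**Proposition 2.5.** *Suppose an analytic family of pairs over an open interval is separated at some parameter and overlapping throughout a compact interval $K$. There is $C_1$ with the following property. For each interval $J\subset K$ of length $\eta\in(0,1/2]$, there is a split pair $(u,v)$ of words of length at most $C_1\log(1/\eta)$ such that, for every finite word $x$, the word $w=ux\bar v$ satisfies $A_w=A_{\bar w}$ at some $t\in J$.*

*Proof.* By passing to a subinterval and enlarging $C_1$, we may assume that $J$ is closed and short enough for Lemma 2.4. Let $\omega>0$ be the minimum of $|I_0\cap I_1|$ on $K$. Let $n\ge1$ and $n'\ge n$ be least with
$$2C\rho^{n}<\eta^N,\qquad 2C\rho^{n'}<4^{-n}\omega.$$
Then $n'=O(\log(1/\eta))$.

Fix $t_0\in J$. By (3), at $t_0$ the interval $I_0\cap I_1$ is covered by the sets $I_{u_0}\cap I_{v_0}$, where $u_0$ and $v_0$ have length $n$ and begin with $0$ and $1$ respectively. Choose such a pair whose intersection $L$ has length at least $4^{-n}\omega$.

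Lemma 2.4 gives $t_1\in J$ at which $|\pi_{u_00^\infty}-\pi_{v_00^\infty}|>2C\rho^n$. The two shadows are therefore disjoint at $t_1$. After exchanging names if necessary, $I_{u_0}$ lies to the left of $I_{v_0}$ there.

Now return to $t_0$. By (3), $u_0$ extends to a word $u$ of length $n'$ whose shadow contains the right endpoint of $L$. Likewise $v_0$ extends to a word $v$ of length $n'$ whose shadow contains the left endpoint. By the choice of $n'$, $I_u$ lies strictly to the right of $I_v$ at $t_0$. It lies strictly to the left at $t_1$, since shadows are nested.

The word $w=ux\bar v$ begins with $u$, and $\bar w$ begins with $v$. Hence $A_w(\xi_0)-A_{\bar w}(\xi_0)$ is positive at $t_0$ and negative at $t_1$. It vanishes in between, and Lemma 2.3 finishes the proof. $\square$

## 3. Consequences for the endpoints of clocked walks

In this section and the next we rescale time so that $s=1$. Take $o=i$ in the upper half-plane, with $\mathbf v$ pointing toward $0$. Walking for time $t$ and jumping are represented by
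$$g_t=\begin{pmatrix}e^{-t/2}&0\\0&e^{t/2}\end{pmatrix},\qquad f=\begin{pmatrix}a&b\\b&d\end{pmatrix}=\cosh\tfrac\ell2\begin{pmatrix}1&0\\0&1\end{pmatrix}+\sinh\tfrac\ell2\begin{pmatrix}-\cos\theta&\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}.$$
Put $A_0=g_m$, $A_1=fg_m$ and $q=e^{-m}$. By [5, Lemma 2.7], $A_w$ carries $(o,\mathbf v)$ to the endpoint and endvector of the clocked walk of $w$.

The matrix $A_1$ has positive entries, so its attracting fixed point $\xi$ is positive and its repelling fixed point is negative. Thus $(A_0,A_1)$ is an analytic family over $m\in(0,\infty)$, with
$$I_\varnothing=[0,\xi],\qquad I_0=[0,q\xi],\qquad I_1=[f(0),\xi].$$

**Lemma 3.1.** *The difference $f(0)-q\xi$ has the sign of $m-m_*$. Thus the pair is separated for $m>m_*$ and overlapping for $m<m_*$.*

*Proof.* The point $q\xi$ is the attracting fixed point of the positive matrix $g_mf$. So for $y>0$, the difference $y-q\xi$ has the sign of $y-qf(y)$. Take $y=f(0)=b/d$, and use $ad=1+b^2$ to compute
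$$\frac{f^2(0)}{f(0)}=\frac{d(a+d)}{b^2+d^2}=1+\frac1{\cosh\ell+\cos\theta\sinh\ell}=e^{m_*}.\qquad\square$$

**Lemma 3.2.** *For every $w$, $\operatorname{Re}p_w\in A_w([0,\xi))$. On $[0,\xi]$, the derivative of $A_w$ agrees with $\operatorname{Im}p_w$ to within a factor $(1+\xi^2)^2$.*

*Proof.* Write the bottom row of $A_w$ as $h\cdot(r,1)$, so that $r=A_w^T(0)$. The matrix $A_w^T$ is a product of copies of $g_m$ and $g_mf$, both of which map $[0,q\xi]$ into itself. Hence $0\le r\le q\xi$. Direct computation gives
$$\operatorname{Re}p_w=A_w(r),\qquad \operatorname{Im}p_w=\frac1{h^2(1+r^2)},\qquad A_w'(x)=\frac1{h^2(1+rx)^2}.\qquad\square$$

*Proof of Theorem 1.2.* Constants in the proofs of (1) and (2) may depend on $m$.

(1) Removing a common prefix from two words does not change the distance between their endpoints. So consider words $0u$ and $1v$. If $m\ge m_*$, the two lemmas give
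$$\operatorname{Re}p_{0u}<q\xi\le f(0)\le\operatorname{Re}p_{1v}.$$
If $m>m_*$, the real parts differ by at least $f(0)-q\xi>0$. The imaginary parts are bounded, being comparable to lengths of shadows. So the hyperbolic distance is bounded below.

(2) By (3) and Lemma 3.2, there is $\kappa>0$ such that for every $w$,
$$|I_{w0}|+|I_{w1}|=|I_w|+|A_w(I_0\cap I_1)|\ge(1+\kappa)|I_w|.$$
Therefore $\sum_{|w|=n}\operatorname{Im}p_w\ge c(1+\kappa)^n$ for some $c>0$.

Let $r=\min\{1,\sigma_n/2\}$. The open hyperbolic disks of radius $r$ about these endpoints are disjoint. They lie in a rectangle $[-C,C]\times[e^{-Cn},C]$, since $p_w$ is within distance $n(m+\ell)$ of $o$. Integrate $y$ over the disks against the area form $dx\,dy/y^2$. This gives
$$\frac{\pi r^2}{e}\sum_{|w|=n}\operatorname{Im}p_w\le 2C(Cn+\log C),$$
so $r^2=O(n(1+\kappa)^{-n})$.

(3) By Lemma 3.1, Proposition 2.5 applies. Take $c=1/(2C_1)$ and $\eta=e^{-cn}$. Then $|u|+|v|\le n$, so we can choose $x$ such that $w=ux\bar v$ has length $n$. We have $w\ne\bar w$ because $(u,v)$ is split.

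(4) For $|w|=n$, the entries of $q^{n/2}A_w$ are polynomials in $q$ of degree at most $n$. So for distinct words of length $n$, the condition $A_w(i)=A_{w'}(i)$ is a polynomial equation of degree at most $2n$. It is nontrivial by (1), and there are fewer than $4^n/2$ pairs of words. $\square$

**Example 3.3.** Let $\theta=\pi/2$, $\tau=\tanh(\ell/2)$ and $w=01110001$. Then $A_w=Xg_m$ and $A_{\bar w}=X^Tg_m$, where $X=g_mfg_mfg_mfg_{4m}f$. Multiplying out shows that $X_{21}-X_{12}$ is a positive multiple of
$$1-q^2-2q^3-q^4+q^6+2\tau^2(q+q^2+q^3+q^4+q^5).$$
This polynomial equals $1$ at $q=0$ and $10\tau^2-2$ at $q=1$. So whenever $\cosh\ell<3/2$, the trains $01110001$ and $10001110$ share an endpoint and endvector at some tick length.

## 4. A criterion for embedding the binary tree

In this section $\theta=\pi/2$, and we prove Theorem 1.3. We use the hyperboloid model, with coordinates $(x_0,x_1,x_2)$ and $o=(1,0,0)$. Ideal points keep their names from Section 3. Writing $C_t=\cosh t$ and $S_t=\sinh t$, the isometries $g_m$ and $f$ become
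$$G=\begin{pmatrix}C_m&S_m&0\\S_m&C_m&0\\0&0&1\end{pmatrix},\qquad F=\begin{pmatrix}C_\ell&0&S_\ell\\0&1&0\\S_\ell&0&C_\ell\end{pmatrix}.$$
Every path lies in the quadrant $Q=\{x_1\ge0,\ x_2\ge0\}$. Define $\varphi(x)=(C_\ell/S_\ell)x_2-x_0$, so that $\varphi(Fx)=x_2/S_\ell$. Then $Q\cap\{\varphi=0\}$ is the ray followed by the word $100\cdots$ after its jump.

Put $H=GF$. The jumps of the word $011\cdots$ land at the points $H^no$, $n\ge1$, and we examine these first.

**Lemma 4.1.** *Let $\varphi_n=\varphi(H^no)$. Inequality (1) is equivalent to $\varphi_2<0$, and it implies $\varphi_n<0$ for all $n\ge0$.*

*Proof.* We have $Ho=(C_mC_\ell,\,S_mC_\ell,\,S_\ell)$. The first and last coordinates of $H^2o$ are $C_m^2C_\ell^2+S_m^2C_\ell+C_mS_\ell^2$ and $S_\ell C_\ell(C_m+1)$. Hence
$$\varphi_0=-1,\qquad\varphi_1=-C_\ell(C_m-1),\qquad\varphi_2=C_m-C_\ell(C_\ell+1)S_m^2,$$
which proves the first assertion.

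The characteristic polynomial of $H$ is $(X-1)(X^2-hX+1)$, where $h=C_mC_\ell+C_m+C_\ell-1>2$. So the differences $d_n=\varphi_{n+1}-\varphi_n$ satisfy $d_{n+1}=hd_n-d_{n-1}$. Substituting the values above gives
$$\varphi_3=h\varphi_2-(C_m-1)(C_\ell-1).$$
Suppose $\varphi_2<0$. Then $\varphi_3<2\varphi_2$, so $d_2<\varphi_2<\min\{0,d_1\}$. Since
$$d_{n+1}-d_n=(h-2)d_n+(d_n-d_{n-1}),$$
induction gives $d_n<\min\{0,d_{n-1}\}$ for all $n\ge2$. Thus $\varphi_n$ decreases from $n=2$ on. $\square$

*Proof of Theorem 1.3.* At $m=m_*$ we have $e^m=1+1/C_\ell$, and so
$$C_\ell(C_\ell+1)S_m^2=1+\frac1{4C_\ell(C_\ell+1)}<1+\frac1{2C_\ell(C_\ell+1)}=C_m.$$
Since $S_m^2/C_m$ increases with $m$, the threshold in (1) exceeds $m_*$.

If (1) fails, then $\varphi_0<0\le\varphi_2$. The path of $011$ then meets the ray followed by $100\cdots$, so the map is not injective.

Now assume (1). Each individual path is embedded [5, Corollary 4.2]. After removing a common prefix, it therefore suffices to show that a path beginning with $0$ meets a path beginning with $1$ only at $o$.

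The latter path consists of a jump segment in $\{x_1=0\}$ followed by a path in $F(Q)\subset\{\varphi\ge0\}$. The former has $x_1>0$ except at $o$. It is a union of geodesic segments with endpoints of the form $Wo$, where $W$ is a product of copies of $G$ and $H$. By convexity, it remains to show that $\varphi(Wo)<0$ for every such $W$.

We induct on the length of $W$. Lemma 4.1 handles $W=H^n$. Otherwise $W=H^nGW'$ with $n\ge0$, and $W'o\in Q\cap\{\varphi\le0\}$ by induction. In the closed Klein disk, this half-strip lies in the convex hull of $o$, $Fo$ and the ideal arc $[0,f(0)]$.

The point $Go$ lies on the ray from $o$ to $0$, and $qf(0)\le q\xi$. So $GW'o$ lies in the convex hull of $o$, $Ho$ and $[0,q\xi]$. Since $H$ maps that arc into itself, $Wo$ lies in the convex hull of $H^no$, $H^{n+1}o$ and $[0,q\xi]$.

The two points are strictly on the negative side of the geodesic $\{\varphi=0\}$, by Lemma 4.1. So is the arc, because $q\xi<f(0)$ by Lemma 3.1. Hence $\varphi(Wo)<0$. $\square$

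## 5. More general alphabets of isometries

In this section we prove Theorem 1.5. For two letters it follows from Section 2. For more letters Lemma 2.3 is unavailable, and we solve two equations at once.

### 5.1. Two letters

*Proof of Theorem 1.5 for $k=2$.* A commuting pair satisfies the relation $AB=BA$, so assume the pair does not commute. Then $A$ and $B$ do not share both fixed points. Transposition preserves every property in the statement. If $A$ has repelling fixed point $z$, then $A^T$ has attracting fixed point $-1/z$. So we may assume that the attracting fixed points differ.

In a basis consisting of positive eigenvectors of $A$ and $B$,
$$A=\begin{pmatrix}\lambda&x\\0&1/\lambda\end{pmatrix},\qquad B=\begin{pmatrix}1/\mu&0\\y&\mu\end{pmatrix},\qquad x,y>0.$$
In the associated projective coordinate the two shadows are $[\lambda x,\infty]$ and $[0,1/(\mu y)]$, and the repelling fixed points are negative. Also,
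$$\operatorname{tr}(AB^{-1})=\lambda\mu+\frac1{\lambda\mu}-xy.$$
So $\operatorname{tr}(AB^{-1})<\lambda\mu$ exactly when the shadows are disjoint. In that case the pair is separated, hence stably free.

Otherwise, replace $x$ by a parameter $t\in(0,\infty)$. This gives an analytic family that is separated for large $t$ and overlapping for all $t<x$. By Proposition 2.5, relations $A_w=A_{\bar w}$ with $w\ne\bar w$ hold at parameters arbitrarily close to $x$. $\square$

### 5.2. Three or more letters

We will find two words whose matrices share both fixed points and therefore commute. The beginnings of the words will control the attracting fixed points, and their ends the repelling ones.

We use two standard facts.

- The zero set of a nonzero real-analytic function on a planar domain is a nonsingular analytic curve away from a closed discrete set.
- The Poincaré–Miranda theorem [8]: two continuous functions on a closed rectangle have a common zero if the first has weakly opposite signs on the two vertical sides and the second has weakly opposite signs on the two horizontal sides.

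*Proof of Theorem 1.5(2) for $k\ge3$.* Let $\mathcal U$ be a nonempty open set of positive tuples that contains no ping-pong tuple. Stars will denote objects attached to the transposed tuple. A positive matrix in $\mathrm{SL}_2(\mathbb R)$ can be written uniquely as
$$e^{-L/2}\begin{pmatrix}1&0\\0&1\end{pmatrix}+\frac{2\sinh(L/2)}{1+\xi\xi^*}\begin{pmatrix}\xi\xi^*&\xi\\ \xi^*&1\end{pmatrix},\qquad \xi,\xi^*,L>0.\tag{4}$$
Here $\xi$ and $\xi^*$ are the attracting fixed points of the matrix and its transpose, and the derivative at $\xi$ is $e^{-L}$. These coordinates identify the positive tuples with $(0,\infty)^{3k}$.

Choose a point of $\mathcal U$ at which, after relabeling, $\xi_2<\xi_1<\xi_3$. Choose a second tuple such that both it and its transpose are separated. Distinct $\xi_j$, distinct $\xi_j^*$ and large $L_j$ achieve this. Choose a third tuple, perturbing the first if necessary, so that the three vectors $(L_1,L_2,L_3)$ are linearly independent.

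Let $\Omega$ be the intersection of $(0,\infty)^{3k}$ with the affine plane through these three points. It is convex and has two further properties.

- For a split pair, neither $\Delta_{\alpha\beta}$ nor $\Delta^*_{\alpha\beta}$ vanishes identically on a nonempty open subset of $\Omega$. Both are analytic and nonzero at the second point.
- The map $(L_2/L_1,L_3/L_1)$ is injective on $\Omega$. Indeed, $(L_1,L_2,L_3)$ embeds $\Omega$ in an affine plane that misses the origin.

Fix an open disk $D\subset\mathcal U\cap\Omega$ on which $\xi_2<\xi_1<\xi_3$. All pairs of words below are split. By hypothesis, at every point of $D$ some $\Delta_{\alpha\beta}$ vanishes and some $\Delta^*_{\zeta\zeta'}$ vanishes.

There are countably many pairs in which both words are eventually constant. Let $Z_1,Z_2,\dots$ be the zero sets in $D$ of their functions $\Delta$ and $\Delta^*$. The union $Z=\bigcup_iZ_i$ has measure zero.

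**Claim 1.** *Suppose $t\in D\setminus Z$ and $\Delta_{\alpha\beta}(t)=0$. Then there are pairs $(\alpha',\beta')$ arbitrarily close to $(\alpha,\beta)$ for which $\Delta_{\alpha'\beta'}(t)$ has either prescribed sign. Consequently, if $\Delta_{\alpha\beta}(t')\neq0$ at some $t'\in D$, then some $\Delta_{\alpha'\beta'}$ has opposite signs at $t$ and $t'$. The same holds for $\Delta^*$.*

*Proof of Claim.* At $t$, the shadows of $\alpha|n$ and $\beta|n$ meet. So the right endpoint of each is at least the left endpoint of the other. These endpoints are coded by eventually constant words and $t\notin Z$, so both inequalities are strict. The words coding the endpoints give the required pairs. For large $n$ the sign at $t'$ is unchanged, by (2). $\square$

**Claim 2.** *There are a pair $(\alpha,\beta)$ and a nonsingular open analytic arc $\Gamma\subset D$ such that:*

- *(a) $\Delta_{\alpha\beta}$ vanishes on $\Gamma$ and changes sign across it;*
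- *(b) $\Gamma\cap Z$ is countable;*
- *(c) for any two distinct points of $\Gamma$, some $\Delta_{\gamma\gamma'}$ has opposite signs at them.*

*Proof of Claim.* By Claim 1, the set of pairs for which $\Delta_{\alpha\beta}$ takes both signs on $D$ is nonempty, and by (2) it is open. Let $P\subset D$ be a countable set containing a dense subset of every $Z_i$. Consider the following conditions on a pair.

- (i) $\Delta_{\alpha\beta}(p)\ne0$ for all $p\in P$.
- (ii) For each $j\in\{2,3\}$ there are infinitely many $n$ such that, in positions $n+1,\dots,n+n^3$, the word $\alpha$ has only the letter $1$ and $\beta$ has only the letter $j$.

Each defines a countable intersection of dense open sets. In (i), density holds because $\pi_{w2^\infty}(p)\ne\pi_{w3^\infty}(p)$ for every $w$. By Baire's theorem, we can fix a pair that satisfies both conditions and whose function takes both signs on $D$.

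A closed discrete set does not disconnect $D$. So $\Delta_{\alpha\beta}$ changes sign across some nonsingular arc $\Gamma$ of its zero set, which gives (a).

If $\Gamma\cap Z_i$ were uncountable, then $\Gamma\subset Z_i$ by analyticity. The two sets would then coincide near a nonsingular point of $Z_i$ on $\Gamma$. So $\Gamma$ would meet $P$, contrary to (i). This gives (b).

For (c) we use a ratio of logarithms of multipliers, as in Palis's modulus for saddle connections [9]. Given distinct points of $\Gamma$, name them $p,p'$ and choose $j\in\{2,3\}$ and $r>0$ so that
$$L_1(p)<rL_j(p),\qquad L_1(p')>rL_j(p').$$
Let $j'$ be the other element of $\{2,3\}$. Then $\xi_{j'}-\xi_1$ and $\xi_{j'}-\xi_j$ have the same constant sign on $D$.

For $n$ as in (ii), put $u=\alpha|n$ and $v=\beta|n$, and define
$$\gamma=u\,1^{n^2}(j')^\infty,\qquad\gamma'=v\,j^{\lfloor rn^2\rfloor}(j')^\infty.$$
At $p$ and at $p'$, write
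$$\Delta_{\gamma\gamma'}=(\pi_\gamma-\pi_{u1^\infty})-(\pi_{\gamma'}-\pi_{vj^\infty})+(\pi_{u1^\infty}-\pi_{vj^\infty}).$$
The third bracket is $O(\rho^{n^3})$, by (ii) and (2), because $\pi_\alpha=\pi_\beta$ on $\Gamma$. The maps $A_u$ and $A_v$ are increasing on $I_\varnothing$, with derivatives $e^{O(n)}$. So the first two brackets have the common sign noted above, and their absolute values are
$$e^{-n^2L_1+O(n)}\quad\text{and}\quad e^{-rn^2L_j+O(n)}.$$
For large $n$, the first dominates at $p$ and the second at $p'$. This gives (c). $\square$

**Claim 3.** *There are a closed topological rectangle in $D$ and split pairs of finite words $(u,v)$ and $(u',v')$ with the following properties. For all infinite extensions of $(u,v)$, the function $\Delta$ has weakly opposite signs on one pair of opposite sides. For all infinite extensions of $(u',v')$, the function $\Delta^*$ has weakly opposite signs on the other pair.*

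*Proof of Claim.* Shrink $\Gamma$ and choose local coordinates $(y_1,y_2)$ in which $\Gamma=\{y_2=0\}$ and $\Delta_{\alpha\beta}$ has the sign of $y_2$. By (2), a strict sign on a compact set persists when the words are changed beyond a long enough prefix.

Suppose first that some $\Delta^*$ takes opposite signs at points $(a_1,0)$ and $(a_2,0)$ of $\Gamma$, with $a_1<a_2$. For small $\delta$, it has strictly opposite signs on the vertical sides of $[a_1,a_2]\times[-\delta,\delta]$. The function $\Delta_{\alpha\beta}$ has strictly opposite signs on the horizontal sides. Long prefixes of the two pairs then have the required properties.

Suppose instead that no $\Delta^*$ takes both signs on $\Gamma$. By (b), we can pick a point of $\Gamma\setminus Z$. Some $\Delta^*_{\zeta\zeta'}$ vanishes there, and by Claim 1 it vanishes on all of $\Gamma$. Its zero set coincides with $\Gamma$ near some point. So, exchanging $\zeta$ and $\zeta'$ if necessary, it is positive on some set $[a_1,a_2]\times(0,\delta]$.

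By (c), some $\Delta_{\gamma\gamma'}$ has opposite signs at $(a_1,0)$ and $(a_2,0)$. Decrease $\delta$ so that these signs hold along the vertical sides of the rectangle $[a_1,a_2]\times[0,\delta]$. Let $(u,v)$ be long prefixes of $(\gamma,\gamma')$.

Now pick $t\notin Z$ on the bottom side. By Claim 1, there is a pair near $(\zeta,\zeta')$ whose function $\Delta^*$ is negative at $t$ and still positive on the top side. Both signs persist for all extensions of long enough prefixes $(u',v')$ of this pair. None of the resulting functions takes both signs on $\Gamma$, so all of them are nonpositive on the whole bottom side. $\square$

To finish the proof, put $U=u\overline{u'}$ and $V=v\overline{v'}$. The periodic words $U^\infty,V^\infty$ extend $u,v$, while $\bar U^\infty,\bar V^\infty$ extend $u',v'$. By the Poincaré–Miranda theorem, there is a point of $D$ at which
$$\pi_{U^\infty}=\pi_{V^\infty}\quad\text{and}\quad\pi^*_{\bar U^\infty}=\pi^*_{\bar V^\infty}.$$
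The first equation says that $A_U$ and $A_V$ have the same attracting fixed point. The second says the same of $A_U^T$ and $A_V^T$. By (4) the two matrices commute, so $A_{UV}=A_{VU}$. The words $UV$ and $VU$ are distinct because $(u,v)$ is split. $\square$

## 6. Further Questions

Several points are not settled by these results.

1. For $k\ge3$, is every stably free positive tuple a ping-pong tuple? Theorem 1.5 shows that any exceptions form a nowhere dense set.
2. What is the best exponent $c$ in Theorem 1.2(3)? Our proof obtains it by compactness, and part (4) gives only $c\le\log4$.
3. At a resonant tick length, how slowly can the number of distinct endpoints of words of length $n$ grow? A relation $A_w=A_{\bar w}$ with $w\ne\bar w$ already forces the exponential growth rate below $2$.

## References

[1] A. Avila, J. Bochi and J.-C. Yoccoz. Uniformly hyperbolic finite-valued $\mathrm{SL}(2,\mathbb R)$-cocycles. *Comment. Math. Helv.* 85 (2010), 813–884.

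[2] M. F. Barnsley and A. N. Harrington. A Mandelbrot set for pairs of linear maps. *Physica D* 15 (1985), 421–432.

[3] J. L. Brenner and A. Charnow. Free semigroups of $2\times2$ matrices. *Pacific J. Math.* 77 (1978), 57–69.

[4] D. Calegari, S. Koch and A. Walker. Roots, Schottky semigroups, and a proof of Bandt's conjecture. *Ergodic Theory Dynam. Systems* 37 (2017), 2487–2555.

[5] J. DeBlois, E. Einstein and J. D. Victor. Walks with jumps: a neurobiologically motivated class of paths in the hyperbolic plane. arXiv:2406.16765 (2024).

[6] M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy. *Ann. of Math.* 180 (2014), 773–822.

[7] R. D. Horowitz. Characters of free groups represented in the two-dimensional special linear group. *Comm. Pure Appl. Math.* 25 (1972), 635–649.

[8] W. Kulpa. The Poincaré–Miranda theorem. *Amer. Math. Monthly* 104 (1997), 545–550.

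[9] J. Palis. A differentiable invariant of topological conjugacies and moduli of stability. *Astérisque* 51 (1978), 335–346.

[10] B. Solomyak and Y. Takahashi. Diophantine property of matrices and attractors of projective iterated function systems in $\mathbb{RP}^1$. *Int. Math. Res. Not.* (2021), no. 16, 12639–12669. arXiv:1902.11059.

[11] D. Sullivan. Quasiconformal homeomorphisms and dynamics II: Structural stability implies hyperbolicity for Kleinian groups. *Acta Math.* 155 (1985), 243–260.
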